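\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\Nor}{\mathcal N}
\newcommand{\Sup}{\mathcal S}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Lk}{\mathcal L}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Hc}{\mathcal H}
\newcommand{\bg}{\bar\gamma}
\newcommand{\tv}{\boldsymbol\theta}
\newcommand{\err}{\boldsymbol\xi}
\newcommand{\x}{\mathbf x}
\newcommand{\X}{\mathbf X}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\res}{\mathbf r}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\RSS}{\operatorname{RSS}}
\newcommand{\OMP}{\texttt{OMP}}
\newcommand{\DJOMP}{\texttt{DJ-OMP}}
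\newcommand{\SSV}{\texttt{SSV}}

\begin{document}

\title{The Computation--Communication Tradeoff in Distributed Sparse Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much communication the machines in a distributed sparse regression problem can save by computing more. The design is Gaussian, the dimension $d$ is very high, and the work of a machine is its number of passes over the columns times the memory it carries along. For every coefficient vector whose norm is at most a constant times the noise level, we find the exponents of work, message length and number of machines at which exact support recovery becomes possible. The lower bound is unconditional and allows arbitrary interaction. It is attained by a scheme that screens, searches and votes. In particular, at effective signal-to-noise ratio $r<1$, distributed orthogonal matching pursuit uses $d^{(1-\sqrt r)^2+o(1)}$ bits in total, and no protocol improves this exponent until its work reaches $d^{1-r}$. Past that point the communication may collapse at once or decrease along a continuous curve, depending on the coefficients.
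\end{abstract}

\section{INTRODUCTION}

In sparse linear regression one observes samples from
\begin{equation}\label{eq:model}
y=\x^\top\tv+\sigma\xi,\qquad \xi\sim\Nor(0,1),
\end{equation}
where the unknown vector $\tv\in\mathbb R^d$ has $K\ll d$ non-zero entries. A basic task is to identify their locations, the support $\Sup$. When the samples are spread over $M$ machines, a method for this task consumes two resources: the computation done at the machines and the bits they send.

Known methods spend these resources very differently. Averaging debiased Lasso estimates \citep{lee2017} has each machine solve about $d$ Lasso problems and send $d$ numbers. Voting variants \citep{barghi2021,fonseca2023} keep this computation but send only a few indices. \citet{akn} showed that both costs can be small. In their scheme \DJOMP, each machine repeatedly votes for the index chosen by one step of orthogonal matching pursuit (\OMP). For sufficiently incoherent designs and a signal-to-noise ratio (SNR) $r<1$, below the threshold of \OMP\ on one machine, roughly $Kd^{(1-\sqrt r)^2}$ machines suffice. They left two questions open: the optimal communication as a function of the SNR, and the tradeoff between communication and computational resources.

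The second question involves a polynomial gap. A machine on which \OMP\ fails may still hold enough data to find $\Sup$ by exhaustive search \citep{rxz}. One such search then replaces polynomially many votes. To our knowledge, it was not known whether light machines really need that many votes, or what an intermediate amount of computation can buy.

Our main result, Theorem~\ref{thm:main}, gives the whole tradeoff for Gaussian designs, with computation measured by passes times memory. Sort the coefficients by magnitude, and call the task of finding the $k$-th one, given the larger ones, \emph{stage} $k$. There are two ways to complete a stage. The machines can vote, which requires enough machines and bits. Alternatively, a machine can keep its most promising columns and search among their subsets, which requires enough work. We prove that, up to the boundary, recovery is possible exactly when every stage can be completed in one of these two ways. Consequently, \DJOMP\ has the optimal communication exponent for each coefficient vector separately, even among protocols that do polynomially more work.

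Section~\ref{sec:setup} defines the model and Section~\ref{sec:scheme} the optimal scheme. Section~\ref{sec:theory} states the results, Section~\ref{sec:examples} computes two tradeoff curves, and Section~\ref{sec:disc} discusses limitations. Proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Notation}
Limits are taken as $d\to\infty$, and ``with high probability'' means with probability $1-o(1)$. Logarithms are natural unless a base is shown. We write $[d]=\{1,\dots,d\}$ and $x_+=\max(x,0)$. The squared Hellinger distance is $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

\section{PROBLEM SETUP}\label{sec:setup}

Machine $m\in[M]$ holds a design $\X^{(m)}\in\mathbb R^{n\times d}$ and a response $\y^{(m)}=\X^{(m)}\tv+\sigma\err^{(m)}$, where $\sigma>0$. All entries of the designs and of the noise vectors are independent $\Nor(0,1)$ variables. A fusion center, which knows $K$ and has no data, must output $K$ indices. It succeeds if they form $\Sup$.

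\paragraph{Communication.}
The machines write bits on a board that everyone can read, and everyone has access to unlimited shared randomness. The board and the shared randomness determine who writes the next bit, when to stop, and the output. Each machine writes at most $b$ bits. This includes star networks with any number of rounds.

\paragraph{Computation.}
A machine has a register of $s$ bits and reads its design in \emph{passes}, each of which visits columns $1,\dots,d$ in order. Next to each column it may keep notes of unlimited size, which are accessible only while that column is visited. Its response vector, the board and the shared randomness are always accessible. At each column, the machine updates the register and the notes by an arbitrary measurable function of everything accessible. Between passes, such functions decide whether to start another pass and which bits to write. The machine makes at most $p$ passes, and we call $ps$ its \emph{work}. The limits $b,p,s$ apply on every input.

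A protocol has \emph{budget} $(\alpha,\beta,\gamma)$ if
\[
ps\le d^{\alpha+o(1)},\qquad b\le d^{\beta+o(1)},\qquad M\le d^{\gamma+o(1)}.
\]
Throughout, the exponents are constants satisfying
\begin{equation}\label{eq:range}
0\le\beta\le\alpha\le1,\qquad \gamma>0,\qquad \beta+\gamma\le1.
\end{equation}
In terms of exponents, a machine sends no more than it processes, and the total communication $Mb$ is at most linear in $d$.

When $n=d^{o(1)}$, the standard sparse solvers, run at finite precision for $d^{o(1)}$ iterations, have $\alpha=0$. Examples are \OMP, iterative hard thresholding, approximate message passing, and proximal gradient or cyclic coordinate descent for the Lasso. Their residuals fit in the register, and dense iterates fit in the notes. Running such a solver $d$ times, as in debiased Lasso, gives $\alpha=1$.

\section{DISTRIBUTED SCREEN--SEARCH--VOTE SCHEME}\label{sec:scheme}

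The scheme, denoted \SSV, has two integer parameters $L\le N$. It starts with $F=\emptyset$, adds one index to $F$ in each of $K$ rounds, and outputs $F$. Let $\RSS(A)$ be a machine's residual sum of squares after regressing its response on the columns in $A$. Each round has the following steps, with ties broken at random.
\begin{enumerate}
\item \emph{Screen.} Each machine computes the residual $\res$ of its regression on $F$. It keeps the $N$ columns $j\notin F$ with the largest scores $|\langle\x_j,\res\rangle|/\|\x_j\|$, or all of them if there are fewer.
\item \emph{Search.} Among the non-empty sets $A$ of at most $K$ kept columns, it selects one that maximizes $\gain(A)/|A|$, where
\[
\gain(A)=\frac n2\log\frac{\RSS(F)}{\RSS(F\cup A)}.
\]
\item \emph{Vote.} It votes for every index that is in the selected set or has one of the $L$ largest scores. The center adds the index with the most votes to $F$.
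\end{enumerate}
The scheme uses neither $\sigma$ nor the sizes of the coefficients. For $N=L=1$ it is exactly \DJOMP.

\paragraph{Computation and Communication Complexity.}
A round takes one pass to fetch the columns in $F$ and one to screen. It suffices to store design entries with $O(\log d)$ bits (Section~\ref{sec:upper}). The work is therefore $O(K(N+K)n\log d)$, and a machine sends $O(K(L+K)\log d)$ bits. The search runs inside the register, and our measure does not charge for its arithmetic.

\paragraph{Related Works.}
The rounds of \SSV\ follow \citet{akn}. Its first step is sure independence screening \citep{fan2008}, and its second is a form of best subset selection. Voting with lists of length $L$ was analyzed for sparse normal means by \citet{aknmeans}, whose sufficient condition has the form of \eqref{eq:vote} below.

\section{THEORETICAL RESULTS}\label{sec:theory}

\paragraph{SNR of a Stage.}
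Order the non-zero coefficients so that $|\theta_{(1)}|\ge\dots\ge|\theta_{(K)}|$, and call $i$ the \emph{rank} of $\theta_{(i)}$. After the first $k-1$ are removed, the response has variance
\[
v_k=\sigma^2+\sum_{i\ge k}\theta_{(i)}^2,\qquad 1\le k\le K+1.
\]
For $k\le l\le K$ define
\begin{equation}\label{eq:rR}
r_{k,l}=\frac{n\,\theta_{(l)}^2}{2v_k\log d},\qquad
R_{k,l}=\frac{n\log(v_k/v_{l+1})}{2(l-k+1)\log d}.
\end{equation}
Here $r_{k,l}$ is the SNR of rank $l$ at stage $k$, when undiscovered coefficients count as noise. The quantity $R_{k,l}$ is the information that one machine has about ranks $k,\dots,l$ jointly, relative to the amount needed to name them.

With $L\approx d^\beta$ and $N\approx d^\alpha$, voting completes stage $k$ if
\begin{equation}\label{eq:vote}
\sqrt{r_{k,k}}+\sqrt\gamma>\sqrt{1-\beta}.
\end{equation}
Searching completes it if some group of ranks survives the screening and is then identifiable, that is,
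\begin{equation}\label{eq:search}
r_{k,l}>1-\alpha\quad\text{and}\quad R_{k,l}>1\qquad\text{for some }l\ge k.
\end{equation}
The margin by which the worst stage satisfies one of these conditions is
\begin{equation}\label{eq:Delta}
\Delta=\min_{k\in[K]}\max\Big\{\sqrt{r_{k,k}}+\sqrt\gamma-\sqrt{1-\beta},\ \max_{l\ge k}\min\big(r_{k,l}+\alpha-1,\ R_{k,l}-1\big)\Big\}.
\end{equation}

\subsection{The Optimal Tradeoff}

The parameters $n,K,\sigma,\tv$ may depend on $d$ in any way consistent with the following assumption.

\begin{assumption}\label{assum}
$K\le n=d^{o(1)}$, $n/\log d\to\infty$, and $\|\tv\|_2\le C_0\sigma$ for some constant $C_0$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{assum} hold, and let $(\alpha,\beta,\gamma)$ satisfy \eqref{eq:range}.
\begin{enumerate}
\item[(a)] If $\liminf\Delta>0$, then \SSV\ with $N=\lfloor d^\alpha\rfloor$, $L=\lfloor d^\beta\rfloor$ and $M=\lceil d^\gamma\rceil$ has budget $(\alpha,\beta,\gamma)$ and recovers $\Sup$ with high probability.
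\item[(b)] If $\limsup\Delta<0$ and the coordinates of $\tv$ are permuted uniformly at random, then every protocol with budget $(\alpha,\beta,\gamma)$ fails with high probability. This holds even if the protocol knows $\sigma$ and the values $\theta_{(1)},\dots,\theta_{(K)}$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:vote} does not involve $\alpha$, and \eqref{eq:search} involves neither $\beta$ nor $\gamma$. Thus, within one stage, almost enough work and almost enough communication cannot be combined. The resources are exchanged only by moving whole stages from voting to searching.

\begin{corollary}[Optimality of \DJOMP]\label{cor:omp}
Let Assumption~\ref{assum} hold, and suppose that the effective SNR $\min_k r_{k,k}$ tends to $r\in(0,1)$. Then \DJOMP\ with $\lceil d^\gamma\rceil$ machines succeeds with high probability whenever $(1-\sqrt r)^2<\gamma\le1$. Conversely, in the setting of Theorem~\ref{thm:main}(b), every protocol whose budget satisfies
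\[
\alpha<1-r\qquad\text{and}\qquad\beta+\gamma<(1-\sqrt r)^2
\]
fails with high probability.
\end{corollary}

\begin{proof}
The first claim is part (a) with $\alpha=\beta=0$. For the second, take $k$ minimizing $r_{k,k}$. Since $r_{k,l}\le r_{k,k}$, condition \eqref{eq:search} fails by a constant margin. So does \eqref{eq:vote}, because $(\sqrt r+\sqrt\gamma)^2+\beta\le(\sqrt r+\sqrt{\beta+\gamma})^2<1$.
\end{proof}

\begin{remark}
When $\alpha=1$, the proof of part (b) does not use the limit on work, so it covers unrestricted machines. The lower bound in Corollary~\ref{cor:omp} does not use $\|\tv\|_2\le C_0\sigma$, so it holds at arbitrarily small noise.
\end{remark}

\paragraph{Comparison with Earlier Bounds.}
Communication lower bounds for sparse problems \citep{shamir2014,bgmnw,dagan2018} allow unlimited local computation. They therefore give no obstruction once one machine can decode alone. Memory lower bounds \citep{steinhardt2015,dudeja2024,garg2026} concern one algorithm that reads a stream of samples, and do not track a separate, much smaller communication budget. In particular, \citet{dudeja2024} use passes and memory to obtain unconditional statistical--computational tradeoffs, and we adopt that viewpoint. For centralized sparse regression, evidence that small samples are computationally hard comes from the overlap gap property \citep{gamarnik2022} and from low-degree polynomials \citep{bandeira2022}. An analogue of $\min_k r_{k,k}$ appears in a sufficient condition of \citet{fletcher2012} for a sequential form of \OMP.

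The usual way to exploit a memory limit is to count the register contents as communication. Here this would replace $\beta$ by $\alpha$ in \eqref{eq:vote}. The loss is unavoidable in that approach, since the registers of all machines together can reveal $\Sup$ when the board cannot. Our proof instead shows that a machine with limited work cannot combine many weak columns. Up to an error far below $1/M$, its behavior is a signed combination of its behaviors in models with only a bounded number of weak coefficients (Lemma~\ref{lem:degree}). We then bound the information in its messages in each of those models.

\section{EXAMPLES}\label{sec:examples}

We take $\beta=0$, as in \DJOMP, and let $\gamma^*(\alpha)$ be the infimum of the exponents $\gamma$ for which recovery is possible.

\paragraph{Equal Magnitudes.}
Suppose all non-zero entries have the same magnitude, $r_{1,1}\to r\in(0,1)$, and $R_{1,K}\to R$. Then $r_{k,l}\ge r_{1,1}$ and $R_{1,l}\le R_{1,K}\le R_{k,K}$, so the first stage is the hardest. If $R<1$, then $\gamma^*(\alpha)=(1-\sqrt r)^2$ for all $\alpha$, and computation does not help. This includes the nearly orthogonal regime $n\gg K^2\log d$, where $R=r$ is the SNR of \citet{akn}. If $R>1$, which happens when $\|\tv\|_2/\sigma$ is a large enough constant, the tradeoff has a jump:
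\[
\gamma^*(\alpha)=\begin{cases}(1-\sqrt r)^2,&\alpha<1-r,\\ 0,&\alpha>1-r.\end{cases}
\]
Hence the range of $\alpha$ in Corollary~\ref{cor:omp} cannot be enlarged beyond $1-r$.

\paragraph{Decaying Magnitudes.}
Fix $r\in(0,1)$ and $0<\delta<e^{-2/r}$. Let $\kappa\to\infty$ with $\kappa=d^{o(1)}$, and set $n=\lceil2r\kappa\log d\rceil$ and $\sigma^2=\delta/\kappa$. Let the non-zero entries be $1/\min(i,\kappa)$, for the integers $i\in[r\kappa,(2-\delta)\kappa]$. We index the stages by $t=i/\kappa$ and omit factors $1+o(1)$.

For $t\le1$ we have $v_k=1/(t\kappa)$ and $r_{k,k}=r/t$. Ranks $l$ in the decaying part have $R_{k,l}\le r/t$. Ranks $l$ in the flat part have $r_{k,l}=rt$, and $R_{k,K}\ge\frac r2\log\frac1\delta>1$. Thus a stage $t\in(r,1]$ satisfies \eqref{eq:search} exactly when $rt>1-\alpha$. For $t\ge1$ we have $r_{k,l}=r/(2-t)\ge r$. Either this value is at least $1$, or $R_{k,K}\ge r\log(r/\delta)>1$.

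The effective SNR is therefore $r$. For $r^2<1-\alpha<r$, the hardest stage left to voting is $t=(1-\alpha)/r$, and its SNR is $r^2/(1-\alpha)$. Theorem~\ref{thm:main} gives
\[
\gamma^*(\alpha)=\begin{cases}
(1-\sqrt r)^2,&\alpha\le1-r,\\[2pt]
\big(1-r/\sqrt{1-\alpha}\big)^2,&1-r\le\alpha\le1-r^2,\\[2pt]
0,&\alpha\ge1-r^2.
\end{cases}
\]
For $r=1/4$, about $d^{1/4}$ machines are needed until the work reaches $d^{3/4}$. The exponent then decreases continuously, and vanishes at work $d^{15/16}$.

\section{DISCUSSION}\label{sec:disc}

In our setting, replacing the local step of \DJOMP\ by another standard sparse solver can save only a factor $d^{o(1)}$ in communication. The same holds for screening down to $d^{o(1)}$ columns followed by any procedure at all. Screening followed by \OMP\ did slightly better than \DJOMP\ in the simulations of \citet{akn}, and Corollary~\ref{cor:omp} shows that this cannot reflect a better exponent. Screening does become the optimal way to use additional resources once it may keep more than $d^{1-r}$ columns.

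Work, as defined here, is not running time. The lower bound grants free arithmetic but relies on sequential access to the columns, so it does not cover all polynomial-time algorithms. The search in \SSV\ may take superpolynomial time when $\alpha>0$. We expect, but do not prove, that \DJOMP\ also has the optimal exponent among polynomial-time protocols. Polynomial sparsity, correlated designs and local samples of size $n=O(\log d)$ are also outside Theorem~\ref{thm:main}.

\appendix
\section{PROOFS}\label{sec:proofs}

We first set up the lower bound and state its lemmas. Sections~\ref{sec:lower} and~\ref{sec:upper} prove parts (b) and (a) of Theorem~\ref{thm:main}, and Sections~\ref{sec:mixture}--\ref{sec:degree} prove the lemmas. We write $c_0=1/(1+C_0^2)$, so that $\sigma^2/v_k\ge c_0$ for all $k$. All $o(1)$ terms are uniform in the sets, positions and data that we condition on.

\paragraph{Preliminaries.}
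In the setting of part (b), fix $\epsilon\in(0,1)$ with $\Delta\le-\epsilon$ for all large $d$, and let $k$ attain the minimum in \eqref{eq:Delta}. Write $r_i=r_{k,i}$, $r=r_{k,k}$ and $\bg=(\sqrt\gamma+\epsilon)^2$. Then $\sqrt r+\sqrt{\bg}\le\sqrt{1-\beta}$. Hence $r,\bg\le1$ and
\begin{equation}\label{eq:novote}
r+2\sqrt{r\bg}\le1-\beta-\bg.
\end{equation}
Split the ranks $\Kc=\{k,\dots,K\}$ into \emph{strong} and \emph{weak} ones,
\[
H=\{i\in\Kc:r_i>1-\alpha-\epsilon\},\qquad W=\Kc\setminus H.
\]
The set $H$ is a possibly empty initial segment of $\Kc$, and by \eqref{eq:Delta},
\begin{equation}\label{eq:nosearch}
R_{k,l}\le1-\epsilon\qquad\text{for all }l\in H.
\end{equation}
Fix an integer $\ell$, depending only on $\epsilon$, such that $\epsilon\ell/2-2\sqrt\ell\ge1$.

By averaging, we may fix the shared randomness. Cut $[d]$ into consecutive blocks of $D=\lfloor d/(K^2\log d)\rfloor=d^{1-o(1)}$ columns and one shorter remainder. With probability $1-O(1/\log d)$, the support indices lie in distinct full blocks. Condition on this event, on the block of each rank, and on the exact positions of the ranks below $k$. The positions $J=(j_i)_{i\in\Kc}$ of the other ranks within their blocks are then independent and uniform on $[D]$. We write $\E_J$ for the average over $J$.

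Consider one machine. Let $\X_i=(\x_{i,1},\dots,\x_{i,D})$ be its block containing rank $i$, and let $\X=(\X_i)_{i\in\Kc}$. Subtract the ranks below $k$ from its response, divide by $\sqrt{v_k}$, and call the result $\y$. The pair $(\y,\X)$ is independent of the remaining columns, and together with them it determines the machine's data. Put $a_i=\theta_{(i)}/\sqrt{v_k}$, so that $na_i^2=2r_i\log d$.

For $U\subseteq\Kc$, let $P_{J,U}$ be the law of $(\y,\X)$ when $\X$ is standard Gaussian and
\[
\y=\sum_{i\in U}a_i\x_{i,j_i}+\sqrt{1-\|a_U\|^2}\;\err,\qquad \err\sim\Nor(0,\mathbf I_n).
\]
The true law is $P_{J,\Kc}$. For $U=\emptyset$ we get a law $P_0$, with expectation $\E_0$, under which all entries are independent standard Gaussians. The density of $P_{J,U}$ with respect to $P_0$ has the form
\[
\Lk_{J,U}=\Lk_U\big(\y,(\x_{i,j_i})_{i\in U}\big),\qquad \Lk_\emptyset=1.
\]
Integrating out the column of a rank $i\in U$ against the Gaussian measure turns $\Lk_U$ into $\Lk_{U\setminus\{i\}}$. We use this repeatedly.

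\paragraph{Proof outline and lemmas.}
The first lemma reduces the problem to a single machine. It is Lemma~2 of \citet{bgmnw}, which rests on \citet{jayram2009}.

\begin{lemma}\label{lem:cut}
Consider any protocol on a board, with independent inputs, and two input laws $\mu_0,\mu_1$. Let $\Pi_0$ and $\Pi_1$ be the laws of the final board when all inputs have law $\mu_0$ and $\mu_1$, respectively. Let $\Pi^{(m)}$ be its law when machine $m$ has law $\mu_1$ and the others have law $\mu_0$. Then $h^2(\Pi_1,\Pi_0)\le C\sum_m h^2(\Pi^{(m)},\Pi_0)$ for an absolute constant $C$.
\end{lemma}

Now fix a machine, its columns outside $\X$, and the data of all other machines. The final board $\pi$ becomes a function of $(\y,\X)$. So does the \emph{trace} $\tau$, which lists the register on entering and on leaving each block $\X_i$ in each pass, padded with zeros for unused passes. For each $\y$ the following hold.
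\begin{enumerate}
\item[(i)] The board $\pi$ takes at most $2^b$ values.
\item[(ii)] The trace $\tau$ takes at most $2^{2Kps}$ values. It determines the execution outside the blocks, and hence determines $\pi$.
\item[(iii)] The set of $\X$ with a given trace is a product set $\prod_{i\in\Kc}\Ac_i$.
\end{enumerate}
For (iii), note that the trace determines the board during each pass. Let $\Ac_i$ consist of the blocks that, when fed the recorded entering registers and these boards, return the recorded leaving registers. The notes on a block stay inside it, so induction along the execution shows that $\X$ has the given trace if and only if $\X_i\in\Ac_i$ for all $i$.

The likelihood ratio of $(\y,\pi)$ and the corresponding Hellinger distance are
\[
\Psi_{J,A}=\E_0[\Lk_{J,A}\mid\y,\pi],\qquad \Hc(J,A)=\E_0\big(\sqrt{\Psi_{J,A}}-1\big)^2.
\]
Our goal is to show that $\E_J\Hc(J,\Kc)\le d^{-\bg+o(1)}$. The next lemma says that strong ranks at unknown positions add almost nothing to the likelihood ratio.

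\begin{lemma}\label{lem:mixture}
Let $V\subseteq A\subseteq\Kc$ with $|V|\le\ell$ and $|A\cap W|\le\ell$. Fix $(j_i)_{i\in V}$, and let $\bar\Lk$ be the average of $\Lk_{J,A}$ over the other positions. Then $\E_0(\bar\Lk-\Lambda_V)_+\le2d^{-\bg}$ for a number $\Lambda_V$ satisfying
\[
\log_d\Lambda_V=\sum_{i\in V}r_i+2\sqrt{r\bg|V|}+o(1).
\]
\end{lemma}

The limit on communication handles models with few weak ranks.

\begin{lemma}\label{lem:message}
If $A\subseteq\Kc$ and $|A\cap W|\le\ell$, then $\E_J\Hc(J,A)\le d^{-\bg+o(1)}$.
\end{lemma}

The limit on work reduces the true model to such models.

\begin{lemma}\label{lem:degree}
Let
\[
\Ec_J=\E_0\bigg[\Lk_{J,\Kc}-\sum_{\substack{T\subseteq W\\|T|<\ell}}\ \sum_{U\subseteq T}(-1)^{|T\setminus U|}\Lk_{J,H\cup U}\ \bigg|\ \y,\tau\bigg].
\]
Then $\E_J\E_0|\Ec_J|\le d^{-\bg+o(1)}$.
\end{lemma}

If $\alpha=1$, then $W=\emptyset$ and Lemma~\ref{lem:message} applies directly to $A=\Kc$, with no need for the trace.

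\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{sec:lower}

The double sum in Lemma~\ref{lem:degree} has fewer than $(2K)^\ell$ terms, and its signs add up to $1$. Since $(\y,\tau)$ determines $\pi$,
\[
\Psi_{J,\Kc}-1=\sum_{T,U}(-1)^{|T\setminus U|}(\Psi_{J,H\cup U}-1)+\E_0[\Ec_J\mid\y,\pi].
\]
The function $\phi(x)=\min(|x|,x^2)$ satisfies $\phi(x_1+\dots+x_q)\le q^2\sum_i\phi(x_i)$. It also satisfies $(\sqrt x-1)^2\le\phi(x-1)\le6(\sqrt x-1)^2$ for $x\ge0$. Hence
\[
\Hc(J,\Kc)\le(2K)^{2\ell}\Big(6\sum_{T,U}\Hc(J,H\cup U)+\E_0|\Ec_J|\Big).
\]
As $K^\ell=d^{o(1)}$, Lemmas~\ref{lem:message} and~\ref{lem:degree} give $\E_J\Hc(J,\Kc)\le d^{-\bg+o(1)}$.

For each $J$, apply Lemma~\ref{lem:cut} to the input laws induced by $P_0$ and $P_{J,\Kc}$. The data that we fixed have the same law under $\Pi^{(m)}$ and $\Pi_0$, and are independent of $(\y,\X)$. Data processing and joint convexity of $h^2$ therefore give $\E_Jh^2(\Pi^{(m)},\Pi_0)\le d^{-\bg+o(1)}$ for every $m$. Thus
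\[
\E_Jh^2(\Pi_1,\Pi_0)\le d^{\gamma-\bg+o(1)}\to0.
\]
Under $\Pi_0$ the output is independent of $J$, so it contains the index of rank $k$ with probability at most $K/D$. Total variation distance is at most $h$, so the success probability under the true law also tends to zero. \qed

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{sec:upper}

\paragraph{Finite precision.}
Let $\eta=d^{-3}$. Replace each design entry $x$ by $\eta(\lfloor x/\eta\rfloor+\omega)$, where the $\omega$'s are independent uniform variables on $[0,1]$ taken from the shared randomness. With high probability all entries satisfy $|x|\le d$, and the machine aborts otherwise. Each new entry is then specified by $O(\log d)$ bits.

Replacing one entry averages the joint density $f$ of the data over intervals of length $\eta$ in that coordinate. This operation is an $L^1$ contraction, and it moves $f$ by at most $\eta\|\partial f/\partial x\|_1\le\eta(1+C_0)$. There are $Mnd\le d^{2+o(1)}$ entries, so the total change is $o(1)$. We may therefore analyze \SSV\ on the exact data. The claimed budget follows from the counts in Section~\ref{sec:scheme}.

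\paragraph{From one machine to the center.}
Fix $0<\epsilon<\sqrt\gamma$ with $\Delta\ge\epsilon$ for all large $d$. By \eqref{eq:range} and \eqref{eq:Delta}, $r_{k,k}\ge\epsilon^2$ for all $k$. Since $\sum_k\theta_{(k)}^2/v_k\le C_0^2$, it follows that $K=O(n/\log d)=o(n)$.

We show below that for some constant $c>0$ and every fixed $F\subsetneq\Sup$,
\begin{equation}\label{eq:hit}
\Pr[\text{a given machine votes for an index in }\Sup\setminus F]\ge d^{c-\gamma}.
\end{equation}
Some index in $\Sup\setminus F$ then has at least $d^c/K$ expected votes. By symmetry, each index outside $\Sup$ has at most $M(L+K)/(d-K)\le d^{o(1)}$ expected votes. The machines are independent. By Chernoff bounds, except with probability $d\exp(-d^{c/2})$, the former index gets more than $d^{c/2}$ votes and all the latter get fewer. As in \citet{akn}, a union bound over the $2^K$ sets $F$ shows that every round adds a support index, with high probability.

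\paragraph{Scores.}
Fix $F\subsetneq\Sup$. Let $k$ be the first rank missing from $F$, and put $v=\sigma^2+\sum_{j\notin F}\theta_j^2\le v_k$. Projecting orthogonally to the columns in $F$ leaves $n-|F|=(1-o(1))n$ samples of \eqref{eq:model} with the remaining coefficients.

Let $Z_j=\langle\x_j,\res\rangle/\|\res\|$. For $j\notin\Sup$ these are independent standard Gaussians, independent of the response and of the support columns. For $j\in\Sup\setminus F$, given $\res$,
\[
Z_j\sim\Nor\big(\theta_j\|\res\|/v,\ 1-\theta_j^2/v\big).
\]
Because $n/\log d\to\infty$, outside an event of probability $d^{-2}$ we have $\|\res\|=(1+o(1))\sqrt{nv}$ and $\|\x_j\|=(1+o(1))\sqrt n$ for all $j$. The scores are then proportional to $(1+o(1))|Z_j|$. Moreover, the conditional mean for a missing rank $i$ has magnitude at least $(1-o(1))\sqrt{2r_{k,i}\log d}$. Finally, for fixed $t\in[0,1]$ and $\delta>0$, Markov's inequality gives, with high probability,
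\begin{equation}\label{eq:nulls}
\#\big\{j\notin\Sup:|Z_j|>(\sqrt{1-t}+\delta)\sqrt{2\log d}\big\}\le d^{\,t-\delta^2/2}.
\end{equation}

\paragraph{Case 1: $\sqrt{r_{k,k}}+\sqrt\gamma\ge\sqrt{1-\beta}+\epsilon$.}
Consider the event that the index of rank $k$ has $|Z_j|\ge(\sqrt{1-\beta}+\epsilon/2)\sqrt{2\log d}$. If the magnitude of its conditional mean exceeds this threshold, the event has conditional probability at least $1/2$. Otherwise $\theta_{(k)}^2/v=O(\log d/n)$, the conditional variance is $1-o(1)$, and the Gaussian tail estimate gives probability at least $d^{-(\sqrt\gamma-\epsilon/2)^2-o(1)}$.

This event is independent of \eqref{eq:nulls}, which we use with $t=\beta$ and $\delta=\epsilon/4$. When both occur and the norms are as above, fewer than $L$ non-support indices outscore rank $k$. The $L$ largest scores then include a support index, which proves \eqref{eq:hit}.

\paragraph{Case 2: Case 1 fails.}
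Let $l\ge k$ be minimal with $R_{k,l}\ge1+\epsilon$. Since $\Delta\ge\epsilon$ and $r_{k,l}$ is non-increasing in $l$, this $l$ exists and $r_{k,l}\ge1-\alpha+\epsilon$. Also $\alpha>0$, since otherwise $r_{k,k}>1$ and Case~1 would hold. Split the indices of ranks $k,\dots,l$ into $B\subseteq F$ and $A$, where $A$ is non-empty and disjoint from $F$.

First, $A$ survives the screening with high probability. Choose $\delta>0$ with $\sqrt{1-\alpha}+3\delta\le\sqrt{1-\alpha+\epsilon}$. Each $j\in A$ has $|Z_j|\ge(\sqrt{1-\alpha}+2\delta)\sqrt{2\log d}$ except with probability $d^{-\delta^2+o(1)}$. By \eqref{eq:nulls}, at most $d^{\alpha-\delta^2/2}+K\le N$ columns score as high as a member of $A$.

Second, $A$ has a large gain. Put $v'=v_k-\|\tv_B\|^2$. Then $v'\ge v_{k+|B|}$, so minimality of $l$ gives $\frac n2\log(v_k/v')\le(1+\epsilon)|B|\log d$. Subtracting this from $\frac n2\log(v_k/v_{l+1})\ge(1+\epsilon)(|A|+|B|)\log d$ yields
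\[
\frac n2\log\frac{v'}{v'-\|\tv_A\|^2}\ge(1+\epsilon)|A|\log d.
\]
Let $\rho^2=\|\tv_A\|^2/v$. As $v\le v'$, we get $-\frac n2\log(1-\rho^2)\ge(1+\epsilon)|A|\log d$. Since $\rho^2\le1-c_0$, this also implies $n\rho^2\to\infty$. The sample correlation $\hat\rho$ between $\res$ and the projection of $\sum_{j\in A}\theta_j\x_j$ is $\rho+O_P(n^{-1/2})=\rho(1+o_P(1))$. Hence, with high probability,
\[
\gain(A)\ge-\tfrac n2\log(1-\hat\rho^2)\ge(1+\epsilon/2)|A|\log d.
\]

Third, sets disjoint from $\Sup$ have smaller gain per index. Adding a non-support column multiplies the residual sum of squares by an independent $Y\sim\mathrm{Beta}(\frac{\nu-1}2,\frac12)$, where $\nu\in[n-2K,n]$ is the current residual dimension. Fix $\lambda<1$ with $\lambda(1+\epsilon/4)>1$. Then
\[
\E\,Y^{-\lambda n/2}=\frac{\Gamma(\frac{\nu-1-\lambda n}2)\,\Gamma(\frac\nu2)}{\Gamma(\frac{\nu-\lambda n}2)\,\Gamma(\frac{\nu-1}2)}\longrightarrow(1-\lambda)^{-1/2},
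\]
so this expectation is at most a constant $C$. By Markov's inequality and a union bound, the probability that some set of $u\le K$ non-support indices has gain at least $(1+\epsilon/4)u\log d$ is at most $\sum_{u\ge1}(Cd^{1-\lambda(1+\epsilon/4)})^u=o(1)$.

Thus the selected set meets $\Sup\setminus F$ with high probability. This proves \eqref{eq:hit}, and hence part (a). \qed

\subsection{Proof of Lemma~\ref{lem:mixture}}\label{sec:mixture}

We return to the notation of the preliminaries. The proof truncates the likelihood ratio, as in the conditional second moment method of \citet{rxz}, and then takes a moment of order $\log d$.

\paragraph{Truncation.}
Let $U\subseteq A$, $u=|U|$, $\rho=\|a_U\|$ and $I_U=-\frac n2\log(1-\rho^2)$. With $\err'=(\y-\sum_{i\in U}a_i\x_{i,j_i})/\sqrt{1-\rho^2}$,
\[
\log\Lk_{J,U}=I_U+\tfrac12\langle\y+\err',\y-\err'\rangle.
\]
Under $P_{J,A}$ the vectors $\y\pm\err'$ are independent, with i.i.d.\ centered Gaussian entries of variance $2\pm2\sqrt{1-\rho^2}$. So the last term is distributed as $\rho Q$, where $Q$ is the inner product of two independent standard Gaussian vectors in $\mathbb R^n$. For $0<\lambda<1$ we have $\log\E e^{\lambda Q}=-\frac n2\log(1-\lambda^2)\le\frac{n\lambda^2}{2(1-\lambda)}$. Hence $\Pr[Q>\sqrt{2nt}+t]\le e^{-t}$ \citep[Section 2.4]{blm}. Define
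\[
t_u=\bg\log d+u\log(2K),\qquad \log\lambda_U=I_U+\rho\sqrt{2nt_u}+\rho t_u.
\]
Let $\mathcal G_J$ be the event that $\Lk_{J,U}\le\lambda_U$ for all $U\subseteq A$. Then $P_{J,A}(\mathcal G_J^c)\le\sum_{u\ge1}K^ue^{-t_u}\le d^{-\bg}$. Let $Z$ be the average of $\Lk_{J,A}\mathbf 1\{\mathcal G_J\}$ over the positions outside $V$. Then $Z\le\bar\Lk$ and $\E_0(\bar\Lk-Z)\le d^{-\bg}$.

\paragraph{Moments.}
Let $q=\lceil\log d\rceil$. We claim that
\[
\E_0Z^{q+1}\le\Sigma^q,\qquad\text{where}\quad\Sigma=\sum_{V\subseteq U\subseteq A}(q/D)^{|U\setminus V|}\lambda_U.
\]
Write $Z^{q+1}$ as an average over position vectors $J^0,\dots,J^q$, which agree on $V$ and are otherwise independent. Let $U\supseteq V$ be the set of ranks $i\in A$ for which $j_i^q\in\{j_i^0,\dots,j_i^{q-1}\}$. The last factor is at most $\Lk_{J^q,A}\mathbf 1\{\Lk_{J^q,U}\le\lambda_U\}$. Its columns of ranks outside $U$ appear in no other factor, and integrating them out leaves at most $\lambda_U$. Given $J^0,\dots,J^{q-1}$, each set $U$ has probability at most $(q/D)^{|U\setminus V|}$. So the last factor can be replaced by $\Sigma$. Repeating this $q$ times and using $\E_0Z\le1$ proves the claim.

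It follows that $\E_0[Z\mathbf 1\{Z>e\Sigma\}]\le e^{-q}\le d^{-\bg}$, and therefore $\E_0(\bar\Lk-e\Sigma)_+\le2d^{-\bg}$.

\paragraph{Size of $\Sigma$.}
Put $w=|U\setminus V|$. Since $\sum_U(2K)^{-w}\le2$ and $2Kq/D=d^{-1+o(1)}$, it suffices to show for every $U$ that
\begin{equation}\label{eq:exponent}
\log_d\lambda_U-(1-o(1))w\le\sum_{i\in V}r_i+2\sqrt{r\bg|V|}+o(1).
\end{equation}
Note that $n\rho^2\le2ru\log d$.

We first treat large sets. The value $I_{U\cap H}$ is at most that of the first $|U\cap H|$ ranks of $\Kc$, so \eqref{eq:nosearch} gives $I_{U\cap H}\le(1-\epsilon)u\log d$. Each weak rank $i$ adds at most $na_i^2/(2c_0)\le(\log d)/c_0$. As $w\ge u-\ell$, the left side of \eqref{eq:exponent} is at most
\[
-\epsilon u+\ell/c_0+\ell+2\sqrt u+1+o(1)\,u.
\]
This is negative for all large $d$ once $u$ exceeds a constant $u_0=u_0(\epsilon,c_0)\ge\ell$. Such sets exist only if $H\ne\emptyset$, and this is the only use of $C_0$ in the lower bound.

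For $u\le u_0$ we have $\rho\to0$, because $n/\log d\to\infty$. Thus
\[
\log_d\lambda_U\le\sum_{i\in U}r_i+2\sqrt{r\bg u}+o(1)
\le\sum_{i\in V}r_i+2\sqrt{r\bg|V|}+w\big(r+2\sqrt{r\bg}\big)+o(1).
\]
By \eqref{eq:novote}, $r+2\sqrt{r\bg}\le1$, and \eqref{eq:exponent} follows. \qed

\subsection{Proof of Lemma~\ref{lem:message}}\label{sec:message}

We first show that any $b$-bit message is dominated by a weighted vote of expected total weight $2b$. The coupling in the proof is due to \citet{marton1996}; see also \citet[Chapter 8]{blm}.

\begin{lemma}\label{lem:vote}
Let $\mu=\bigotimes_j\mu_j$ be a finite product of probability measures, and let $\pi(x)$ take at most $2^b$ values. There are functions $w_j(x)\in[0,2]$ with $\sum_j\E_\mu w_j\le2b$ such that, for every set $S$ and every probability density $\Lk$ with respect to $\mu$ that depends only on $x_S$,
\[
\E_\mu\Big(\sqrt{\E_\mu[\Lk\mid\pi]}-1\Big)^2\le|S|\sum_{j\in S}\E_\mu[\Lk w_j].
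\]
\end{lemma}

\begin{proof}
Fix a value $\pi$ of probability $p_\pi>0$, and draw $X$ from $\mu$ conditioned on this value. Given $X_{<j}$, the coordinate $X_j$ has some density $g_j=g_j(X_{<j},\cdot)$ with respect to $\mu_j$. With probability $\min(1,1/g_j(X_{\le j}))$ set $X_j'=X_j$. Otherwise draw $X_j'$ from the law proportional to $(1-g_j)_+\mu_j$. Given $(X_{<j},X'_{<j})$, the variable $X_j'$ has law $\mu_j$. Hence $X'\sim\mu$, and $X'_{>j}$ is independent of $(X_{\le j},X'_{\le j})$.

Let $u_j^\pi(X)=\Pr[X_j\ne X_j'\mid X]$ and $\tilde u_j^\pi(X')=\Pr[X_j\ne X_j'\mid X']$. The first equals $(1-1/g_j(X_{\le j}))_+$. The second is the conditional expectation of $(1-g_j(X_{<j},X_j'))_+$ given $X'$. By Jensen's inequality and then Taylor's theorem for $g\log g$,
\[
\E\,u_j^\pi(X)^2+\E\,\tilde u_j^\pi(X')^2\le\E\int\frac{(g_j-1)^2}{\max(1,g_j)}\,d\mu_j\le2\,\E\int g_j\log g_j\,d\mu_j.
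\]
By the chain rule for relative entropy, the right sides sum over $j$ to $2\log(1/p_\pi)$. Set
\[
w_j(x)=u_j^{\pi(x)}(x)^2+\sum_\pi p_\pi\,\tilde u_j^\pi(x)^2.
\]
Then $\sum_j\E_\mu w_j\le2\sum_\pi p_\pi\log(1/p_\pi)\le2b$.

Let $\Psi=\E\,\Lk(X)$, which is the value of $\E_\mu[\Lk\mid\pi]$, and note that $\E\,\Lk(X')=1$. Since $\Lk\ge0$, and $\Lk(X)=\Lk(X')$ whenever $X_S=X'_S$,
\[
\Psi-1\le\E\Big[\Lk(X)\sum_{j\in S}u_j^\pi(X)\Big],\qquad
1-\Psi\le\E\Big[\Lk(X')\sum_{j\in S}\tilde u_j^\pi(X')\Big].
\]
Apply Cauchy--Schwarz to the first bound if $\Psi\ge1$, and to the second otherwise. This gives
\[
(\sqrt\Psi-1)^2\le\frac{(\Psi-1)^2}{\max(1,\Psi)}\le|S|\sum_{j\in S}\E\big[\Lk(X)u_j^\pi(X)^2+\Lk(X')\tilde u_j^\pi(X')^2\big].
\]
Multiplying by $p_\pi$ and summing over $\pi$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:message}]
Given $\y$, apply Lemma~\ref{lem:vote} with the columns $\x_{i,j}$ as coordinates. This is allowed by (i) and because $\E_0[\Lk_{J,A}\mid\y]=1$. We obtain weights $w_{i,j}(\y,\X)\in[0,2]$, not depending on $J$, with $\sum_{i,j}\E_0w_{i,j}\le2b$ and
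\[
\Hc(J,A)\le K\sum_{i\in A}\E_0[\Lk_{J,A}\,w_{i,j_i}].
\]
In the $i$-th term, fix $j_i$ and average over the other positions. By Lemma~\ref{lem:mixture} with $V=\{i\}$, the result is at most $\Lambda_{\{i\}}\E_0w_{i,j_i}+4d^{-\bg}$. By \eqref{eq:novote}, $\Lambda_{\{i\}}\le d^{1-\beta-\bg+o(1)}$. Averaging over $j_i$ as well,
\[
\E_J\Hc(J,A)\le\frac{2Kb}D\,d^{1-\beta-\bg+o(1)}+4K^2d^{-\bg}\le d^{-\bg+o(1)}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:degree}}\label{sec:degree}

Since $\E_0\Ec_J=0$, it is enough to bound $\Ec_J$ from below. One-sided estimates on product sets go back to lower bounds for set disjointness \citep{razborov1992,braverman2013}. We need an estimate of arbitrary order, which comes from the following Bonferroni-type inequality.

\begin{lemma}\label{lem:bonf}
For any finite family of numbers $f_i\ge0$ and any $\ell\ge1$,
\[
\prod_if_i-\sum_{|T|<\ell}\ \prod_{i\in T}(f_i-1)\ \ge\ -\sum_{|T|=\ell}\ \prod_{i\in T}|f_i-1|.
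\]
\end{lemma}

\begin{proof}
Index the numbers in non-increasing order. Expand $\prod_i(1+(f_i-1))$, and group the sets of size at least $\ell$ by their first $\ell$ elements. The left side becomes
\[
\sum_{|T|=\ell}\ \prod_{i\in T}(f_i-1)\prod_{i>\max T}f_i.
\]
If a term is negative, then $f_i<1$ for some $i\in T$. Its last product then lies in $[0,1]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:degree}]
By (iii), under $P_0$ the blocks are independent given $(\y,\tau)$. The column $\x_{i,j}$ then has density
\[
f_{i,j}(\z)=\frac{P_0(\X_i\in\Ac_i\mid\x_{i,j}=\z)}{P_0(\X_i\in\Ac_i)}
\]
with respect to the Gaussian measure, where the sets $\Ac_i$ are held fixed in these probabilities. Let $(\z_i)_{i\in\Kc}$ be new independent standard Gaussian columns, and write $f_i=f_{i,j_i}(\z_i)$. For every $U\subseteq\Kc$,
\[
\E_0[\Lk_{J,U}\mid\y,\tau]=\E_{\z}\Big[\Lk_U(\y,\z_U)\prod_{i\in U}f_i\Big]=\E_{\z}\Big[\Lk_{\Kc}(\y,\z)\prod_{i\in U}f_i\Big].
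\]
Substitute this into the definition of $\Ec_J$ and apply Lemma~\ref{lem:bonf} to $(f_i)_{i\in W}$. Together with $\E_0\Ec_J=0$, this gives
\[
\E_0|\Ec_J|\le2\sum_{\substack{T\subseteq W\\|T|=\ell}}\E_0\E_{\z}\Big[\Lk_{\Kc}(\y,\z)\prod_{i\in H}f_i\prod_{i\in T}|f_i-1|\Big].
\]

Next we separate small and large values of $|f_i-1|$. Put
\[
\eta=d^{-\epsilon/2},\qquad G_i=\frac1D\sum_{j=1}^D\big(|f_{i,j}(\z_i)-1|-\eta\big)_+.
\]
The average of $|f_i-1|$ over $j_i$ is at most $\eta+G_i$. We expand $\prod_{i\in T}(\eta+G_i)$ over subsets $V\subseteq T$ and integrate out the $\z_i$ with $i\notin H\cup V$. The factor $\prod_{i\in H}f_i$ is the conditional density of the actual columns $(\x_{i,j_i})_{i\in H}$, so we may put those columns in place of $\z_H$. This yields
\begin{equation}\label{eq:expand}
\E_J\E_0|\Ec_J|\le2\sum_{\substack{T\subseteq W\\|T|=\ell}}\ \sum_{V\subseteq T}\eta^{\ell-|V|}\,\E\Big[\bar\Lk_V\prod_{i\in V}G_i\Big],
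\end{equation}
where $\E=\E_0\E_{\z}$ and $\bar\Lk_V=\E_J\,\Lk_{H\cup V}\big(\y,(\x_{i,j_i})_{i\in H},\z_V\big)$. The variable $\bar\Lk_V$ has the law of $\bar\Lk$ in Lemma~\ref{lem:mixture} with $A=H\cup V$. We use $\bar\Lk_V\le\Lambda_V+(\bar\Lk_V-\Lambda_V)_+$ and bound the two parts separately.

\emph{The part below $\Lambda_V$.} For $f\ge0$,
\[
|f-1|\le2|\sqrt f-1|+(\sqrt f-1)^2\le\eta+\frac2\eta(\sqrt f-1)^2\le\eta+\frac2\eta(f\log f-f+1).
\]
Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Hence, with $\zeta=\log(1/P_0(\tau\mid\y))$,
\[
\E_{\z}G_i\le\frac2{\eta D}\log\frac1{P_0(\X_i\in\Ac_i)}\le\frac{2\zeta}{\eta D}.
\]
By (ii), $P_0(\zeta>2Kps+t)\le e^{-t}$ for $t\ge0$, so $\E_0\zeta^{|V|}\le(2Kps+\ell)^{|V|}$. The $G_i$ are independent given $(\y,\tau)$, and therefore
\[
\E\prod_{i\in V}G_i\le d^{(\alpha-1+\epsilon/2)|V|+o(1)}.
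\]
The ranks in $V$ are weak, so $\Lambda_V\le d^{(1-\alpha-\epsilon)|V|+2\sqrt\ell+o(1)}$. Thus
\begin{equation}\label{eq:part1}
\Lambda_V\,\E\prod_{i\in V}G_i\le\eta^{|V|}\,d^{\,2\sqrt\ell+o(1)}.
\end{equation}

\emph{The excess.} Condition on $\y$, the strong blocks and $\z$, which determine $\bar\Lk_V$. For $V'\subseteq V$ and any fixed positions, the conditional expectation of $\prod_{i\in V'}f_{i,j_i}(\z_i)$ is
\[
\sum_\tau\ \prod_{i\in H}\mathbf 1\{\X_i\in\Ac_i\}\prod_{i\in V'}P_0(\X_i\in\Ac_i\mid\x_{i,j_i}=\z_i)\prod_{i\in W\setminus V'}P_0(\X_i\in\Ac_i),
\]
where the sum is over traces of positive probability. This is a sum of probabilities of disjoint events, so it is at most $1$. Since $G_i\le1+D^{-1}\sum_jf_{i,j}(\z_i)$, the conditional expectation of $\prod_{i\in V}G_i$ is at most $2^\ell$. By Lemma~\ref{lem:mixture},
\begin{equation}\label{eq:part2}
\E\Big[(\bar\Lk_V-\Lambda_V)_+\prod_{i\in V}G_i\Big]\le2^{\ell+1}d^{-\bg}.
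\end{equation}

Inserting \eqref{eq:part1} and \eqref{eq:part2} into \eqref{eq:expand},
\[
\E_J\E_0|\Ec_J|\le2(2K)^\ell\Big(d^{-\epsilon\ell/2+2\sqrt\ell+o(1)}+2^{\ell+1}d^{-\bg}\Big).
\]
This is at most $d^{-\bg+o(1)}$, by the choice of $\ell$ and because $\bg\le1$.
\end{proof}

\end{document}
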